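\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Closed-Loop Equilibria of Linear Quadratic Mean-Field Type Stackelberg Games with Nondegenerate Additive Noise and Feedback on the Law of the State}
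\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study a linear quadratic mean-field type Stackelberg game in which the leader commits to a function of the current state and of the past laws of the state, and the follower optimizes against that function. We assume nondegenerate additive noise, convex costs with positive control weights, input matrices of full column rank for the follower, and a leader who can hurt the follower on every terminal interval. An outcome can be induced if and only if it is Markov and the follower's marginal cost is a gradient along the directions he controls. A closed-loop Stackelberg equilibrium exists for every finite horizon and every square-integrable initial law. The leader attains her team value if and only if one explicit matrix function is symmetric. Otherwise her loss lies between two positive constants that do not depend on the initial law, whereas affine strategies based on means and covariances lose at least a constant times the least eigenvalue of the initial covariance. For nondegenerate Gaussian initial laws, the best affine strategies come from a Riccati--Lyapunov system that is always solvable. If, in addition, the players share one input channel and the weights are isotropic, we find the exact threshold up to which an affine strategy is optimal among all strategies.

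\section{Introduction}

In a Stackelberg game \cite{St} the leader (she) announces a decision and the follower (he) replies. Under open-loop information the announcement is a control process. The {\it linear quadratic} (LQ for short) stochastic theory for this case was developed by Yong \cite{Y}, and carried over to mean-field type systems by Lin et al. \cite{LJZ}. Under closed-loop information the announcement is a rule, and the follower knows that by moving the state he changes the leader's action. The leader then has to optimize over rules, which is much harder.

For deterministic systems, Papavassilopoulos and Cruz \cite{PC} derived necessary conditions for memoryless rules. Ba\c{s}ar and Selbuz \cite{BS}, Ba\c{s}ar and Olsder \cite{BO} and Tolwinski \cite{To} used memory and threats to reach the {\it team value}, that is, the cost the leader would pay if she chose both controls. For stochastic systems, Bensoussan et al. \cite{BCS} proved a maximum principle and left the solvability of the resulting closed-loop LQ equations open. Hern\'andez et al. \cite{HHHP} turned the problem with path-dependent rules into a control problem with target constraints. L\"u et al. \cite{LMW} replaced commitment by a time-consistent equilibrium in linear feedbacks. Principal--agent problems with McKean--Vlasov dynamics, where incentives come from payments, were treated by Elie et al. \cite{EMP} and Djete \cite{Dj}.

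Our starting point is the paper of Li and Shi \cite{LS}. They considered strategies of the leader of the form $\Theta_2(x-\E x)+\hat\Theta_2\E x+v_2$, asked for one that is optimal for all initial states, and obtained necessary conditions. Their follower treats the leader's control as a given process, and they observe that the outcome agrees with the open-loop equilibrium when both exist. Yet such a strategy lets the leader read a statistic of the {\it law} of the state. The follower controls this law, and it carries no noise. What can she obtain when the follower reacts to the rule itself? She sees every change of the law, so one might expect the team value, as in deterministic games. This is false in general, because the follower can circulate probability mass without changing any marginal law.

We allow every rule that depends on the current state and on the history of its law, and we use the weak formulation. Rules that depend on individual paths or on the Brownian motion are excluded. Unlike \cite{LS}, we take the noise additive and nondegenerate and the costs convex. We also assume that the follower has no redundant inputs and that the leader is able to punish him; see (H1)--(H3). Under these assumptions the results are the following.
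\begin{itemize}
\item[(i)] The leader can induce exactly those Markov outcomes in which the follower's marginal cost is a gradient along the directions he controls (Theorem \ref{T:follower}).
\item[(ii)] A closed-loop Stackelberg equilibrium exists for every horizon and every square-integrable initial law (Theorem \ref{T:exist}). No linearity, bound on the gains or smallness is imposed. The main step is that the gradient constraint, although not convex, is closed.
\item[(iii)] The team value is attained if and only if an explicit skew-symmetric matrix function $\Xi$ vanishes. If it does not, the loss is bounded above and below by positive constants, uniformly in the initial law. Affine strategies, even with coefficients depending on past means and covariances, then have unbounded loss (Theorem \ref{T:loss}).
\item[(iv)] For a nondegenerate Gaussian initial law, the best affine strategies are given by a solvable Riccati--Lyapunov system. We give a sufficient condition and a necessary condition for their optimality among all strategies (Theorem \ref{T:gauss}). For a common input channel with isotropic weights the two conditions coincide, which gives an exact threshold (Theorem \ref{T:sharp}).
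\end{itemize}

Several ideas are borrowed. In static mechanism design, cyclical monotonicity and the monitoring of distributions appear in \cite{Ro,JS,LX}. The cheapest drift with prescribed marginals is known to be a gradient \cite{CL,AGS}, and our threats are in the spirit of \cite{To}. The closure argument uses the wave functions of quantum hydrodynamics \cite{AM} and a commutator estimate of the type in \cite{DL}; the approximation it yields is related to \cite{RZ}. The lower bound in (iii) is an analogue of the magnetic ground state inequality \cite{AHS}. The advantage of nonlinear strategies recalls Witsenhausen's example \cite{Wi} and the quantizers of \cite{MS}. For that example, linear optimality was recently studied with Fisher information in \cite{LL}.

Section 2 formulates the game and collects the tools. Section 3 treats the follower and Section 4 the leader. Section 5 lists what remains open.

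\section{Problem formulation and preliminaries}

Fix $T>0$. Matrices carry the Frobenius inner product, $\sk(M)=\frac12(M-M^\top)$, and $z^*=\bar z^\top$ for a complex vector $z$. Let $\mathcal P_2$ be the Wasserstein space of laws on $\R^n$ with finite second moment. For $\rho\in\mathcal P_2$ put
\[
\Ent(\rho)=\int\rho\log\rho,\qquad \I(\rho)=4\int|\nabla\sqrt\rho|^2,
\]
with the value $+\infty$ if $\rho$ has no density or, for $\I$, if $\sqrt\rho\notin H^1$. We write $g_\eta$ for the centered Gaussian density with covariance $\eta I$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set $\chi_k(y)=\chi(|y|/k)$. The letters $c,C$ denote positive constants that may change from line to line.

Player 1 is the follower and Player 2 is the leader. Their controls form the column $u=(u_1;u_2)\in\R^{m_1+m_2}$. With $B=(B_1\ B_2)$, $\hat B=(\hat B_1\ \hat B_2)$ and an $n$-dimensional Brownian motion $W$, the state obeys
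\begin{equation}\label{state}
dx(s)=\big[Ax+\hat A\,\E x+Bu+\hat B\,\E u\big]ds+\sigma\,dW(s),\qquad s\in[0,T].
\end{equation}
Put $\bs x=\E x$, $\bs u=\E u$, $y=x-\bs x$, $v=u-\bs u$, $\bs A=A+\hat A$, $\bs B=B+\hat B$ and $a=\sigma\sigma^\top$. Then
\begin{equation}\label{split}
dy=(Ay+Bv)\,ds+\sigma\,dW,\qquad \dot{\bs x}=\bs A\bs x+\bs B\bs u.
\end{equation}
The cost of Player $i$ is $J_i=\tilde J_i+\bs J_i(\bs x(0);\bs u_1,\bs u_2)$, where
\[
\tilde J_i=\E\Big[\la G^iy(T),y(T)\ra+\int_0^T\ell_i(y,v)\,ds\Big],\qquad
\ell_i(y,v)=\la Q^iy,y\ra+2\la S^iy,v\ra+\la R^iv,v\ra,
\]
with symmetric $G^i,Q^i,R^i$. The functional $\bs J_i$ is the same expression in $(\bs x,\bs u)$, with its own weights $\bs G^i,\bs Q^i,\bs S^i,\bs R^i$ and running cost $\bs\ell_i$.

We abbreviate $(G,Q,S,N)=(G^2,Q^2,S^2,R^2)$. The first $m_1$ rows of $R^1$ and of $S^1$ are called $L$ and $\Gamma$, and the upper left $m_1\times m_1$ block of $R^1$ is called $R$. Thus, for $w\in\R^{m_1}$,
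\begin{equation}\label{expand}
\ell_1\big(y,v+(w;0)\big)=\ell_1(y,v)+2\la Lv+\Gamma y,w\ra+\la Rw,w\ra,
\end{equation}
and we refer to $Lv+\Gamma y$ as the follower's marginal cost. We make three assumptions.
\begin{itemize}
\item[\bf(H1)] All coefficients are deterministic and continuous on $[0,T]$. For all $s$, $\sigma(s)$ is invertible, and $B_1(s)$ and $\bs B_1(s)$ have rank $m_1$.
\item[\bf(H2)] The forms $\ell_i,\bs\ell_i$ and the matrices $G^i,\bs G^i$ are nonnegative. The matrices $R$, $N$, $\bs R^2$ are positive definite on $[0,T]$.
\item[\bf(H3)] For each $\tau<T$ there is $\pi\in L^2(0,T;\R^{m_2})$, vanishing on $[0,\tau]$, with $\inf_{\bs u_1\in L^2}\bs J_1(0;\bs u_1,\pi)>0$.
\end{itemize}

\begin{Remark}\label{R:H3}
(H3) holds if $\bs\ell_1\ge c|\bs u_2|^2$. It also holds if $\bs\ell_1\ge c(|\bs x|^2+|\bs u_1|^2)$ and $\bs B_2(T)\ne0$, since a zero infimum then forces $\bs B_2\pi=0$ a.e. So the follower's cost need not contain the leader's control.
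\end{Remark}

\begin{mydef}
An {\it outcome} from $\nu\in\mathcal P_2$ consists of a filtered probability space, a Brownian motion $W$ on it, a progressively measurable $u$ with $\E\int_0^T|u|^2ds<\infty$, and an adapted solution $x$ of \eqref{state} with $x(0)\sim\nu$. Its {\it flow} $\mu\in C([0,T];\mathcal P_2)$ is given by $\mu_s=\mathrm{Law}(x(s))$.

A {\it closed-loop strategy} of the leader is a map $\gamma:[0,T]\times\R^n\times C([0,T];\mathcal P_2)\to\R^{m_2}$, Borel in $(s,x)$, such that $\gamma(s,\cdot,\mu)$ depends only on $\mu|_{[0,s]}$. An outcome is {\it consistent} with $\gamma$ if $u_2(s)=\gamma(s,x(s),\mu)$ a.e., a.s.

We call $\gamma$ {\it affine} if $\gamma=\Theta_2(s)(x-\bs x(s))+\theta_2(s)$, where $\Theta_2(s)$ and $\theta_2(s)$ may depend in any way on the means and covariances of $\mu_t$, $t\le s$.
\end{mydef}

Flows are deterministic, so no measurability in $\mu$ is needed. The strategies of \cite{LS} quoted in the introduction are affine when $v_2$ is deterministic.

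\medskip
\noindent{\bf Problem (MF-SLQ)$_f$.} Given $\nu$ and $\gamma$, minimize $J_1$ over the outcomes from $\nu$ that are consistent with $\gamma$. The set of minimizers, or {\it best responses}, is denoted by $\mathcal R(\nu,\gamma)$.

\medskip
\noindent{\bf Problem (MF-SLQ)$_l$.} Given $\nu$, minimize $J_2$ over $\bigcup_\gamma\mathcal R(\nu,\gamma)$. The infimum is denoted by $V(\nu)$.

\begin{mydef}\label{D:eq}
A strategy $\gamma$ is {\it optimal at} $\nu$ if $\mathcal R(\nu,\gamma)$ is nonempty and $J_2=V(\nu)$ on all of it. Together with any best response, it forms a {\it closed-loop Stackelberg equilibrium}.
\end{mydef}

Thus the worst best response to an optimal strategy is as good for the leader as the most favorable best response to any other strategy.

We use the superposition principle in the following form.

\begin{mylem}[{\cite[Theorem 2.5]{Tr}}]\label{L:sup}
Let $(\rho_s)$ be a weakly continuous family of laws, and let $b$ be Borel with $\int_0^T\!\int|b|\,d\rho_s\,ds<\infty$. If $\partial_s\rho=\dv(\frac12a\nabla\rho-b\rho)$ in distributions, then $dy=b(s,y)ds+\sigma dW$ has a weak solution with marginals $\rho_s$.
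\end{mylem}

The next identity goes back to F\"ollmer \cite{Fo}. We give the proof because we need a bound that is uniform in the initial law.

\begin{mylem}\label{L:ent}
Let $dy=b\,ds+\sigma dW$, with $b$ progressively measurable and $\E|y(0)|^2+\E\int_0^T|b|^2ds<\infty$. Let $\rho_s$ be the law of $y(s)$, and put $p(s)=\nabla\log\rho_s(y(s))$ whenever $\I(\rho_s)<\infty$.

(i) If $\Ent(\rho_\tau)<\infty$, then $\int_\tau^T\I(\rho_s)ds<\infty$ and
\begin{equation}\label{ent}
\Ent(\rho_t)-\Ent(\rho_\tau)=\E\int_\tau^t\big[\la b,p\ra-\tfrac12\la ap,p\ra\big]ds,\qquad t\ge\tau.
\end{equation}

(ii) Each $\rho_\tau$ with $\tau>0$ has a density. For every continuous matrix function $\bar A$,
\begin{equation}\label{fisher}
\int_\tau^T\I(\rho_s)\,ds\le C_\tau\Big(1+\E\int_0^T|b-\bar Ay|^2ds\Big),
\end{equation}
where $C_\tau$ depends only on $\tau,T,\bar A,\sigma$.
\end{mylem}

\begin{proof}
(i) For $\eta\le1$ put $\rho^\eta_s=\rho_s*g_\eta$ and $j^\eta_s(z)=\E[b(s)g_\eta(z-y(s))]$. It\^o's formula and the Cauchy--Schwarz inequality give
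\[
\partial_s\rho^\eta=\dv(\tfrac12a\nabla\rho^\eta-j^\eta),\qquad \I(\rho_s^\eta)\le n/\eta,\qquad \int|j_s^\eta|^2/\rho_s^\eta\le\E|b(s)|^2.
\]
By Jensen's inequality $|\log\rho^\eta_s(z)|\le C_\eta(1+|z|^2)$. Also $(1+|z|)(|j^\eta|+|\nabla\rho^\eta|)$ is integrable in $(s,z)$. We may therefore test the equation with $\chi_k(1+\log\rho^\eta)$ and let $k\to\infty$. This gives \eqref{ent} for $\rho^\eta$ and $p^\eta=\nabla\log\rho_s^\eta(y(s)+\sqrt\eta X)$, where $X$ is an independent standard normal vector.

Now $\Ent(\rho^\eta_\tau)\le\Ent(\rho_\tau)$ and $\Ent(\rho_T^\eta)\ge-C(1+\E|y(T)|^2)$. Young's inequality and the lower semicontinuity of $\I$ yield
\begin{equation}\label{fisher0}
\int_\tau^T\I(\rho_s)ds\le C\Big(1+\Ent(\rho_\tau)^++\E|y(T)|^2+\E\int_0^T|b|^2ds\Big).
\end{equation}
For a.e. $s\ge\tau$ we then have $p^\eta=\E[p\,|\,y(s)+\sqrt\eta X]$. Since $p$ is a square-integrable function of $y(s)$, it follows that $p^\eta\to p$ in $L^2$, with $\E|p^\eta|^2\le\E|p|^2$. The entropies converge by convexity and lower semicontinuity. This proves \eqref{ent}.

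(ii) Suppose first that $y(0)=0$. By Girsanov's theorem, the relative entropy of $\rho_\tau$ with respect to the Gaussian law of $\int_0^\tau\sigma dW$ is at most $\frac12\E\int_0^T|\sigma^{-1}b|^2ds$. That law has a bounded density, so $\Ent(\rho_\tau)\le C_\tau(1+\E\int_0^T|b|^2ds)$. Now \eqref{fisher0} and Gronwall's inequality give \eqref{fisher}. In general, let $\Phi$ be the transition matrix of $\bar A$ and apply this case to $y(s)-\Phi(s,0)y(0)$, conditionally on $y(0)$. The claim follows because $\I$ is convex and translation invariant.
\end{proof}

A {\it pair} $(\rho,v)$ consists of a Borel feedback $v(s,y)$ and the marginals $\rho_s$ of a weak solution of $dy=[Ay+Bv(s,y)]ds+\sigma dW$, with $\rho_0\in\mathcal P_2$ and $v\in L^2(\rho):=L^2(\rho_s(dy)ds)$. The norm of $L^2(\rho)$ is written $\|\cdot\|$. Let
\[
\G(\rho)=\text{the closure in $L^2(\rho)$ of }\big\{B_1^\top\nabla\phi:\ \phi\in C_c^\infty((0,T)\times\R^n)\big\}.
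\]
Its orthogonal complement consists of the fields $d$ with $\dv(\rho_sB_1d)=0$ for a.e. $s$. Testing this equation with $\chi_k\phi$ shows that $\G(\rho)$ contains every $B_1^\top\nabla\phi\in L^2(\rho)$ for which each $\phi(s,\cdot)$ is smooth and of at most quadratic growth. In particular it contains the square-integrable fields that are constant in $y$.

\begin{mydef}
A pair is a {\it gradient pair} if $F:=Lv+\Gamma y$ belongs to $\G(\rho)$. It is {\it linear} if $v=K(s)y$. An outcome is a gradient (or linear) outcome if its centered control is a Borel function of $(s,y(s))$ and the resulting pair is a gradient (or linear) pair.
\end{mydef}

\begin{mylem}\label{L:null}
Let $(\rho,v)$ be a pair.

(i) Let $\Lambda(s)$ be measurable, skew-symmetric and $m_1\times m_1$, with $\int_0^T|\Lambda|^2\I(\rho_s)ds<\infty$. Then
\begin{equation}\label{null}
\E\int_0^T\la f(s,y(s)),\Lambda B_1^\top p\ra\,ds=0\qquad\text{for all }f\in\G(\rho).
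\end{equation}

(ii) A field $M(s)y\in L^2(\rho)$ lies in $\G(\rho)$ if and only if $MB_1$ is symmetric a.e. In that case $M=B_1^\top H$ with $H$ symmetric.
\end{mylem}

\begin{proof}
For a test function $\phi$ we have $\int\nabla\phi^\top B_1\Lambda B_1^\top\nabla\rho_s=-\int\rho_s\tr(B_1\Lambda B_1^\top\nabla^2\phi)=0$. This gives (i) by density. Integration by parts gives $\E[yp^\top]=-I$, and therefore
\begin{equation}\label{stein}
\E\la My,\Lambda B_1^\top p\ra=-\la\sk(MB_1),\Lambda\ra.
\end{equation}
The choice $\Lambda=\sk(MB_1)1_{\{s\ge1/k,\,|M|\le k\}}$ proves necessity in (ii). Conversely, let $MB_1$ be symmetric and put $B_1^\dagger=(B_1^\top B_1)^{-1}B_1^\top$. The matrix
\[
H=M^\top B_1^\dagger+(B_1^\dagger)^\top M-(B_1^\dagger)^\top MB_1B_1^\dagger
\]
is symmetric and satisfies $B_1^\top H=M$. So $My=B_1^\top\nabla\frac12\la Hy,y\ra$.
\end{proof}

\section{Optimization problem of the follower}

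The leader detects every deviation that changes the flow, and no other. The next theorem turns this into a description of all best responses.

\begin{mythm}\label{T:follower}
Let (H1)--(H3) hold. An outcome from $\nu$ belongs to $\mathcal R(\nu,\gamma)$ for some $\gamma$ if and only if it is a gradient outcome. In that case $\gamma$ can be chosen so that all elements of $\mathcal R(\nu,\gamma)$ have the same flow, the same mean control and the same feedback, and hence the same costs.
\end{mythm}

\begin{proof}
{\it Necessity.} Take a best response to $\gamma$. Let $\rho_s$ be the law of $y(s)$, and let $\bar v(s,z)$ be a Borel version of $\E[v(s)\,|\,y(s)=z]$. By consistency, $v_2(s)=\bar v_2(s,y(s))$.

Fix $d\in\G(\rho)^\perp$. Then $d(s,\cdot)$ has mean zero under $\rho_s$ for a.e. $s$, and $\rho$ solves the Fokker--Planck equation with drift $Ay+B\bar v+B_1d$. Let $y'$ be the process given by Lemma \ref{L:sup}, and put
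\[
x'=\bs x+y',\qquad u'=\bs u+\bar v(s,y')+(d(s,y');0).
\]
This is an outcome with the same flow and the same mean control, and it is consistent with $\gamma$. With $F=L\bar v+\Gamma y$, formula \eqref{expand} gives
\[
0\le J_1'-J_1=\E\int_0^T\big[2\la F,d\ra+\la Rd,d\ra-\la R(v_1-\bar v_1),v_1-\bar v_1\ra\big]ds,
\]
where all fields are evaluated at $(s,y(s))$. Taking $d=0$ gives $v_1=\bar v_1(s,y(s))$. Replacing $d$ by $\epsilon d$ then shows that $F\perp d$. Hence $F\in\G(\rho)$.

{\it Sufficiency.} Take a gradient outcome with flow $\bar\mu$, mean control $\bar{\bs u}$, pair $(\bar\rho,\bar v)$ and follower's cost $\bar J_1$. Fix times $t_1<t_2<\cdots$ tending to $T$. By (H3), choose $\pi_j$ vanishing on $[0,t_j]$ and scale it so that
\[
\inf_{\bs u_1}\bs J_1(0;\bs u_1,\pi_j)^{1/2}>\bar J_1^{1/2}+\bs J_1(\bs x(0);0,\bar{\bs u}_2)^{1/2}.
\]
For a flow $\mu$, let $j(\mu)$ be the least $j$ with $\mu|_{[0,t_j]}\ne\bar\mu|_{[0,t_j]}$. If there is none, put $j(\mu)=\infty$ and $\pi_\infty=0$. Writing $\bs x(s)$ for the mean of $\mu_s$, define
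\begin{equation}\label{threat}
\gamma(s,x,\mu)=\bar v_2(s,x-\bs x(s))-\int\bar v_2(s,z-\bs x(s))\,\mu_s(dz)+\bar{\bs u}_2(s)+\pi_{j(\mu)}(s).
\end{equation}
The integral is set to zero when it does not exist. The last term vanishes unless $t_{j(\mu)}<s$, so $\gamma(s,\cdot,\mu)$ depends only on $\mu|_{[0,s]}$. The given outcome is consistent with $\gamma$.

Consider any consistent outcome from $\nu$, and let $j=j(\mu)$. Then $\bs u_2=\bar{\bs u}_2+\pi_j$. Suppose $j<\infty$. Since $\bs J_1^{1/2}$ is a seminorm in its three arguments,
\[
J_1^{1/2}\ge\bs J_1(0;\bs u_1,\pi_j)^{1/2}-\bs J_1(\bs x(0);0,\bar{\bs u}_2)^{1/2}>\bar J_1^{1/2}.
\]
Suppose $j=\infty$. Then $\mu=\bar\mu$ by continuity. Hence $v_2=\bar v_2(s,y)$, and $\bs u=\bar{\bs u}$ because $\bs B_1$ is injective. Put $w=v_1-\bar v_1(s,y)$. Comparing It\^o's formula for the two outcomes gives $\E\int_0^T\la w,B_1^\top\nabla\phi(s,y)\ra ds=0$ for all test functions $\phi$. Since $F\in\G(\bar\rho)$, we get $\E\int_0^T\la w,F\ra ds=0$. By \eqref{expand},
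\[
J_1=\bar J_1+\E\int_0^T\la Rw,w\ra\,ds.
\]
So the given outcome is a best response, and every best response has $\mu=\bar\mu$, $\bs u=\bar{\bs u}$ and $w=0$.
\end{proof}

\begin{Remark}
The threat $\pi_j$ is deterministic and starts after the time at which it is triggered. It only shifts the later mean and leaves the equation for $y$ unchanged. So it does not exclude any deviation by making the closed-loop equation unsolvable.
\end{Remark}

From now on $\Sigma_0$ denotes the covariance of $\nu$.

\begin{mypro}\label{P:affine}
Let (H1)--(H3) hold and let $\Sigma_0>0$. The best responses from $\nu$ to affine strategies are exactly the linear gradient outcomes. For each of these, the strategy in Theorem \ref{T:follower} can be taken affine.
\end{mypro}

\begin{proof}
Take a best response to an affine strategy. Its covariance $\Sigma(s)$ is continuous, and positive definite by Lemma \ref{L:ent}(ii). So $K=(K_1;K_2):=\E[vy^\top]\Sigma^{-1}$ is square integrable, and $v_2=K_2y$. The outcome with feedback $Ky$ and the same $\bs u$ has the same means and covariances, so it is consistent. It lowers $J_1$ by $\E\int_0^T\la Rw,w\ra ds$, where $w=v_1-K_1y$. Thus $w=0$, and the outcome is a gradient outcome by Theorem \ref{T:follower}.

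Conversely, let $\bar v=Ky$ be a gradient feedback. Use \eqref{threat}, but define $j(\mu)$ by comparing only means and covariances. This strategy is affine, and the case $j<\infty$ is unchanged. If $j=\infty$, the covariance equation gives $\E[B_1wy^\top+yw^\top B_1^\top]=0$ a.e., with $w=v_1-K_1y$. By Lemma \ref{L:null}(ii), $F=B_1^\top Hy$ with $H$ symmetric, so $\E\la F,w\ra=0$. Again $J_1=\bar J_1+\E\int_0^T\la Rw,w\ra ds$, and $w=0$ determines the flow.
\end{proof}

\section{Optimization problem of the leader}

Theorem \ref{T:follower} puts no constraint on $\bs u$. The leader therefore takes the minimizer of the standard deterministic LQ cost $\bs J_2$; call its value $\bs V(\nu)$. Let $\nu^\circ$ be $\nu$ translated to have mean zero. Then
\begin{equation}\label{reduced}
V(\nu)=\bs V(\nu)+\inf\big\{\tilde J_2(\rho,v):\ (\rho,v)\text{ is a gradient pair},\ \rho_0=\nu^\circ\big\}.
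\end{equation}
There is no need to require $\E v=0$ here. Indeed, replacing $(y,v)$ by $(y-\E y,v-\E v)$ translates $F$ and adds a constant field to it. This preserves the gradient property, and by (H2) it does not increase $\tilde J_2$.

\subsection{Existence of an equilibrium}

The space $\G(\rho)$ moves with $\rho$, and the densities may vanish. The next lemma lets us pass to the limit nevertheless. All spaces in it are over $\R^{m_1}$.

\begin{mylem}\label{L:slice}
Let $r_k\ge0$ be bounded in $H^1$, with $r_k\to r$ in $L^2$. Let $\phi_k\in C_c^\infty$ be real, with $r_k\nabla\phi_k$ bounded in $L^2$. If a vector field $h\in L^2$ vanishes on $\{r=0\}$ and $\dv(rh)=0$, then $\int r_k\nabla\phi_k\cdot h\to0$.
\end{mylem}

\begin{proof}
{\it Step 1.} For a bounded complex function $\varphi$ with $r\varphi\in H^1$, put $D\varphi=\nabla(r\varphi)-\varphi\nabla r$ and $\varphi^\eta=\varphi*g_\eta$. We have
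\[
r\nabla\varphi^\eta(\xi)=\big(\nabla(r\varphi)*g_\eta\big)(\xi)+\int[r(\xi)-r(\xi-z)]\varphi(\xi-z)\nabla g_\eta(z)\,dz.
\]
The last term has $L^2$ norm at most $\|\varphi\|_\infty\|\nabla r\|_{L^2}\int|z||\nabla g_\eta|$, which does not depend on $\eta$. Moreover $r\nabla\varphi^\eta=\nabla(r\varphi^\eta)-\varphi^\eta\nabla r$ tends to $D\varphi$ in distributions. So it tends to $D\varphi$ weakly in $L^2$.

Let $\varphi_1,\varphi_2$ be two such functions. The field $rh$ is integrable and divergence free, so $\int rh\cdot\nabla(\varphi_1^\eta\varphi_2^\eta)=0$. Since $h\varphi_i^\eta\to h\varphi_i$ strongly in $L^2$, we obtain
\begin{equation}\label{product}
\int h\cdot(\varphi_2D\varphi_1+\varphi_1D\varphi_2)=0.
\end{equation}

{\it Step 2.} It suffices to show that $\int h\cdot f=0$ whenever $r_k\nabla\phi_k\rightharpoonup f$ along a subsequence. For $\theta\in\{1,\frac12,\frac13,\dots\}$,
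\[
\nabla(r_ke^{i\theta\phi_k})=e^{i\theta\phi_k}(\nabla r_k+i\theta r_k\nabla\phi_k).
\]
So $r_ke^{i\theta\phi_k}$ is bounded in $H^1$, uniformly in $k$ and $\theta$. By Rellich's theorem and a diagonal argument, we may assume that $r_k\to r$ a.e., and that $r_ke^{i\theta\phi_k}\to re_\theta$ a.e. and weakly in $H^1$ for each $\theta$. Here $|e_\theta|=1_{\{r>0\}}$. On $\{r>0\}$ we have $e^{i\theta\phi_k}\to e_\theta$ a.e., so the last display gives $De_\theta=i\theta e_\theta f$ there.

Apply \eqref{product} to $e_\theta$ and $\bar e_{\theta'}$ with $\theta\ne\theta'$, and divide by $i(\theta-\theta')$:
\[
\int e_\theta\,\bar e_{\theta'}\,h\cdot f=0.
\]
The functions $re_\theta$ are bounded in $H^1$, so they converge a.e. along a sequence of distinct values $\theta_l$. Then $e_{\theta_l}\bar e_{\theta_{l+1}}\to1$ a.e. on $\{r>0\}$. Dominated convergence gives $\int h\cdot f=0$.
\end{proof}

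\begin{mythm}\label{T:exist}
Let (H1)--(H3) hold. The infimum in \eqref{reduced} is attained for every $\nu\in\mathcal P_2$, and there is one closed-loop strategy that is optimal at every $\nu\in\mathcal P_2$.
\end{mythm}

\begin{proof}
{\it Step 1: a limit pair.} The feedback $(-R^{-1}\Gamma y;0)$ has $F=0$, so gradient pairs exist. Let $(\rho^k,v^k)$ be a minimizing sequence. Completing the square, as in \eqref{square} below, and using Gronwall's inequality, we see that $\|v^k\|$ and the second moments of $\rho_s^k$ are uniformly bounded. The laws of the state processes are therefore tight in $C([0,T];\R^n)$. Along a subsequence, $\rho_s^k\to\rho_s$ weakly for every $s$, and $\rho$ is weakly continuous.

We have $\|\rho_s^k-\rho_s^k*g_\eta\|_{L^1}\le C\sqrt{\eta\,\I(\rho_s^k)}$, and $\rho_s^k*g_\eta\to\rho_s*g_\eta$ in $L^1$ by Scheff\'e's lemma. With \eqref{fisher}, this shows that $\rho^k\to\rho$ in $L^1((\tau,T)\times\R^n)$ for every $\tau>0$, and hence for $\tau=0$. So $r_k:=\sqrt{\rho^k}$ tends to $r:=\sqrt\rho$ in $L^2$.

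Passing to a subsequence, we have $r_kv^k\rightharpoonup X$ and $r_ky\rightharpoonup ry$ in $L^2$. Put $v=X/r$ on $\{r>0\}$ and $v=0$ elsewhere. Then $\rho^kv^k\to\rho v$ in distributions, so $(\rho,v)$ is a pair by Lemma \ref{L:sup}. Since $\ell_2$ is a nonnegative quadratic form,
\[
\liminf_k\iint\ell_2(r_ky,r_kv^k)\ge\iint\ell_2(ry,X)\ge\iint\ell_2(y,v)\,\rho.
\]
The terminal cost is also lower semicontinuous. Thus $\tilde J_2(\rho,v)$ is at most the infimum.

{\it Step 2: the limit is a gradient pair.} Choose test functions $\phi_k$ such that $B_1^\top\nabla\phi_k$ is within $1/k$ of $Lv^k+\Gamma y$ in $L^2(\rho^k)$. Fix $d\in\G(\rho)^\perp$ and $\tau>0$, and put $h=rd$. Then
\begin{equation}\label{limit}
\int_\tau^T\!\!\int\la F,d\ra\,\rho=\lim_k\int_\tau^T\!\!\int r_kB_1^\top\nabla\phi_k\cdot h.
\end{equation}
Write $y=B_1(s)\xi+B_\perp(s)z$, where the columns of $B_\perp(s)$ form a continuous orthonormal basis of $\ker B_1(s)^\top$. Then $\nabla_\xi=B_1^\top\nabla$, and the Jacobian is bounded above and below. Define functions of $(s,z)$ by
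\[
\mathcal A_k=\int r_k\nabla_\xi\phi_k\cdot h\,d\xi,\qquad
\mathcal E_k=\int\big(|\nabla_\xi r_k|^2+r_k^2|\nabla_\xi\phi_k|^2\big)d\xi,\qquad
\mathcal H=\int|h|^2d\xi.
\]
Then $|\mathcal A_k|^2\le\mathcal E_k\mathcal H$, the function $\mathcal H$ is integrable, and $\int_\tau^T\!\int\mathcal E_k\,dz\,ds\le C_\tau$ by \eqref{fisher}. Along a further subsequence, for a.e. $(s,z)$, we have $r_k\to r$ in $L^2(d\xi)$ and $\dv_\xi(rh)=0$.

Fix $l>0$. By Lemma \ref{L:slice}, $\mathcal A_k1_{\{\mathcal E_k\le l^2\mathcal H\}}\to0$ a.e., and these functions are dominated by $l\mathcal H$. On the complementary set, $|\mathcal A_k|\le\mathcal E_k/l$. Hence
\[
\limsup_k\int_\tau^T\!\!\int|\mathcal A_k|\,dz\,ds\le C_\tau/l.
\]
As $l$ is arbitrary, \eqref{limit} vanishes. Letting $\tau\to0$ gives $F\in\G(\rho)$.

{\it Step 3.} For each $\nu$, center a minimizing pair and add the optimal mean control. Let $\gamma^\nu$ be the strategy that Theorem \ref{T:follower} gives for this outcome. Then $\bar\gamma(s,x,\mu):=\gamma^{\mu_0}(s,x,\mu)$ is optimal at every $\nu$.
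\end{proof}

\begin{Remark}
The strategy $\bar\gamma$ serves all initial laws because it remembers $\mu_0$. This is weaker than the requirement in \cite{LS} that the gains themselves do not depend on the initial state.
\end{Remark}

\subsection{Comparison with the team value}

Let $V^\star(\nu)$ be the minimum of $J_2$ over all outcomes from $\nu$. Put
\[
\mathrm{Ric}(P)=\dot P+PA+A^\top P+Q-(B^\top P+S)^\top N^{-1}(B^\top P+S).
\]
By (H2), the standard Riccati equation $\mathrm{Ric}(P^\star)=0$, $P^\star(T)=G$, has a solution on $[0,T]$. Define
\begin{equation}\label{Xi}
K^\star=-N^{-1}(B^\top P^\star+S),\qquad M=LK^\star+\Gamma,\qquad \Xi=\sk(MB_1).
\end{equation}
For every pair starting from $\nu^\circ$, It\^o's formula for $\la P^\star y,y\ra$ gives
\begin{equation}\label{square}
\bs V(\nu)+\tilde J_2(\rho,v)=V^\star(\nu)+\E\int_0^T\la Nw,w\ra\,ds,\qquad w=v-K^\star y.
\end{equation}

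\begin{mythm}\label{T:loss}
Let (H1)--(H3) hold. If $\Xi\equiv0$, then $V=V^\star$. If $\Xi\not\equiv0$, there are constants $c,C>0$, depending only on $T$ and the coefficients, such that for every $\nu\in\mathcal P_2$
\begin{equation}\label{twosided}
c\le V(\nu)-V^\star(\nu)\le C,
\end{equation}
while every best response from $\nu$ to an affine strategy satisfies
\begin{equation}\label{affloss}
J_2-V^\star(\nu)\ge c\,\lambda_{\min}(\Sigma_0).
\end{equation}
\end{mythm}

\begin{proof}
If $\Xi\equiv0$, then $K^\star y$ is a gradient feedback by Lemma \ref{L:null}(ii), so $V=V^\star$. Assume $\Xi\not\equiv0$, and let $\Phi$ be the transition matrix of $A+BK^\star$.

{\it Step 1: the lower bound.} Fix $\tau>0$ with $\int_\tau^T|\Xi|^2ds>0$. For a gradient pair we have $My+Lw\in\G(\rho)$. Use \eqref{null} with $\Lambda=\Xi1_{[\tau,T]}$, then \eqref{stein}, and then \eqref{fisher} with $\bar A=A+BK^\star$:
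\[
\int_\tau^T|\Xi|^2ds=\E\int_\tau^T\la Lw,\Xi B_1^\top p\ra\,ds\le C\|w\|(1+\|w\|^2)^{1/2}.
\]
Hence $\|w\|\ge c$, and \eqref{square} gives the lower bound in \eqref{twosided}.

{\it Step 2: affine strategies.} We may assume $\Sigma_0>0$. By Proposition \ref{P:affine} and Lemma \ref{L:null}(ii), $v=Ky$ with $\sk(L(K-K^\star)B_1)=-\Xi$. So $|K-K^\star|\ge c|\Xi|$, and
\[
\|w\|\ge c\min_s\lambda_{\min}(\Sigma(s))^{1/2},
\]
where $\Sigma(s)$ is the covariance of $y(s)$. Now $y(s)$ is the sum of $\Phi(s,0)y(0)$, a stochastic integral independent of it, and a term of $L^2$ norm at most $C\|w\|$. Therefore $\lambda_{\min}(\Sigma(s))^{1/2}\ge c\lambda_{\min}(\Sigma_0)^{1/2}-C\|w\|$. The two inequalities give $\|w\|^2\ge c\lambda_{\min}(\Sigma_0)$, which proves \eqref{affloss}.

{\it Step 3: the upper bound.} We confine the state to cells that move with the team drift, so that no mass can circulate between cells. Split $[0,T]$ into finitely many intervals $[t,t']$ on each of which
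\[
E(s)=B_1^\dagger(t)\Phi(s,t)^{-1}\quad\text{makes}\quad D(s)=E(s)B_1(s)\quad\text{invertible}.
\]
This is possible because $D(t)=I$, and the partition does not depend on $\nu$. We construct the pair interval by interval.

For $q\in\R^{m_1}$, let $\{q\}$ be $q$ minus a nearest point of $\mathbb Z^{m_1}$, and let $U(q)=-\sum_i\log|\cos\pi q_i|\ge0$. The function $U$ is smooth inside the unit cubes centered at lattice points and blows up at their boundaries. It satisfies $\partial_i^2U=\pi^2+(\partial_iU)^2$ and $U\le C|\nabla U|$. Its average over a cube is $m_1\log2$. By Fubini's theorem there is thus a vector $\vartheta$ with $\E U(E(t)y(t)+\vartheta)\le m_1\log2$, whatever the law of $y(t)$. On $[t,t']$ set
\[
q=E(s)y+\vartheta,\qquad v=K^\star y+(w_1;0),\qquad Rw_1=-MB_1D^{-1}\{q\}-\kappa D^\top\nabla U(q),
\]
with a constant $\kappa>0$. Then $dq=Dw_1ds+E\sigma dW$. This closed equation has a strong solution until $q$ leaves its cube. Since $DR^{-1}D^\top\ge cI$, the drift of $U(q)$ is at most
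\[
-c\kappa|\nabla U|^2+C(1+|\nabla U|^2)\le C-|\nabla U|^2
\]
if $\kappa$ is large. Apply It\^o's formula up to the time at which $U(q)$ reaches $l$, and let $l\to\infty$. It follows that $q$ never leaves its cube and that $\E\int_t^{t'}|\nabla U(q)|^2ds\le C$. Summing over the intervals gives $\|w\|^2\le C$, with $C$ independent of $\nu$.

It remains to check the gradient property. Put $\hat y=y-B_1D^{-1}\{q\}$. Inside each cell, $\hat y$ is constant along the range of $B_1$, while $D^{-1}\{q\}$ increases by $\xi$ when $y$ increases by $B_1\xi$. Hence, inside each cell,
\[
F=M\hat y-\kappa D^\top\nabla U(q)=B_1^\top\nabla\phi,\qquad \phi=\la M\hat y,D^{-1}\{q\}\ra-\kappa U(q),
\]
and $|\phi|\le C(1+|y|+U)$. The function $\phi_{k,l}=\chi_k\,\chi(U/l)\,\phi$ is smooth and compactly supported in $y$, so $1_{[t,t']}B_1^\top\nabla\phi_{k,l}\in\G(\rho)$. For $l\ge k\ge1$,
\[
\big|B_1^\top\nabla\phi_{k,l}-\chi_k\,\chi(U/l)F\big|\le C|\nabla U|1_{\{U\ge l\}}+C(1+U)1_{\{|y|\ge k\}}.
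\]
The right side tends to zero in $L^2(\rho)$ as $k\to\infty$. So $F\in\G(\rho)$, and \eqref{square} completes the proof.
\end{proof}

\begin{Remark}
If $m_1=1$, then $\Xi\equiv0$. If $S^i=0$ and the $R^i$ are block diagonal, then $\Xi=-\sk(RN_{11}^{-1}B_1^\top P^\star B_1)$, where $N_{11}$ is the upper left block of $N$. This vanishes when $R$ is a multiple of $N_{11}$. For $m_1\ge2$, a mere disagreement about the relative prices of the follower's inputs can make the team value unreachable.
\end{Remark}

\begin{Remark}
Replace $\sigma$ by $\varepsilon\sigma$, and let $\Xi\not\equiv0$ and $\Sigma_0>0$. Applying Theorem \ref{T:loss} to $(x,u)/\varepsilon$ shows that the equilibrium loss lies between $c\varepsilon^2$ and $C\varepsilon^2$. Affine strategies still lose at least $c\lambda_{\min}(\Sigma_0)$.
\end{Remark}

\subsection{When an affine strategy is optimal}

Let $\nu$ be Gaussian with $\Sigma_0>0$. For a gain $K\in L^2(0,T)$, put $\bar A=A+BK$ and let $P$ solve the Lyapunov equation
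\begin{equation}\label{lyap}
\dot P+P\bar A+\bar A^\top P+Q+K^\top S+S^\top K+K^\top NK=0,\qquad P(T)=G.
\end{equation}
Put $Y=-(NK+B^\top P+S)$. Then \eqref{lyap} reads $\mathrm{Ric}(P)+Y^\top N^{-1}Y=0$. Write $\tilde J_2(K)$ for the cost of the feedback $Ky$. For any pair starting from $\nu^\circ$, It\^o's formula gives
\begin{equation}\label{diff}
\tilde J_2(\rho,v)-\tilde J_2(K)=\E\int_0^T\big[\la Nw,w\ra-2\la Yy,w\ra\big]ds,\qquad w=v-Ky.
\end{equation}
By Lemma \ref{L:null}(ii), $Ky$ is a gradient feedback exactly when $\sk[(LK+\Gamma)B_1]=0$. A skew-symmetric multiplier $\Lambda$ for this constraint leads to the system
\begin{equation}\label{system}
\left\{\begin{aligned}
&\mathrm{Ric}(P)+Y^\top N^{-1}Y=0,&&P(T)=G,\\
&\dot\Sigma=\bar A\Sigma+\Sigma\bar A^\top+a,&&\Sigma(0)=\Sigma_0,\\
&K=-N^{-1}(B^\top P+S+Y),&&Y=L^\top\Lambda B_1^\top\Sigma^{-1},\\
&\sk[(LK+\Gamma)B_1]=0,&&\Lambda^\top=-\Lambda.
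\end{aligned}\right.
\end{equation}
With $U_1=LN^{-1}L^\top>0$ and $U_2=B_1^\top\Sigma^{-1}B_1>0$, the last line is the Sylvester equation
\begin{equation}\label{sylv}
U_1\Lambda U_2+U_2\Lambda U_1=2\sk\big[\big(\Gamma-LN^{-1}(B^\top P+S)\big)B_1\big].
\end{equation}
It has a unique solution, as one sees by diagonalizing $U_1$ and $U_2$ with one congruence. So $\Lambda$ is a continuous function of $(s,P,\Sigma)$, and every solution of \eqref{system} has continuous $\Lambda$ and $K$.

\begin{mythm}\label{T:gauss}
Let (H1)--(H3) hold, and let $\nu$ be Gaussian with $\Sigma_0>0$.

(i) The cost $\tilde J_2$ has a minimizer among the linear gradient pairs starting from $\nu^\circ$. The gain of every such minimizer comes from a solution of \eqref{system}. In particular, \eqref{system} is solvable.

(ii) Suppose that a solution of \eqref{system} satisfies, for some constant $\kappa>0$,
\begin{equation}\label{suff}
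Z^\top N^{-1}Z\le\kappa a\quad\text{on }[0,T],\qquad\text{where } Z=L^\top\Lambda B_1^\top+\kappa B^\top.
\end{equation}
Then $Ky$ attains the infimum in \eqref{reduced}, and an affine strategy is optimal at $\nu$.

(iii) Suppose that an affine strategy is optimal at $\nu$. Then some solution of \eqref{system} satisfies, at every $s\in[0,T]$,
\begin{equation}\label{nec}
w_0^*Nw_0\ge2\re\big[(Lw_0)^*\Lambda B_1^\top z\big]
\end{equation}
for all complex vectors $z\ne0$ and $w_0$ with $Lw_0\in\mathbb C\,B_1^\top z$ and $\re(z^*Bw_0)=\frac12z^*az$.
\end{mythm}

\begin{proof}
(i) Along a minimizing sequence $K^k$, the norms $\|v^k\|$ and the covariances $\Sigma^k$ are bounded. By \eqref{ent} the entropies are bounded above. The laws are Gaussian, so $\det\Sigma^k\ge c$ and hence $\Sigma^k\ge cI$. Therefore $K^k$ is bounded in $L^2(0,T)$. Along a subsequence $K^k\rightharpoonup K$, and $\Sigma^k$ converges uniformly to the covariance $\Sigma$ of the feedback $Ky$. The constraint is affine in $K$, and the running cost is convex in $K\Sigma^{1/2}$. So $K$ is a minimizer.

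Let $K$ be any minimizer. Apply \eqref{diff} to the feedback $(K+\epsilon\Delta)y$, where $\Delta$ is bounded and $\sk(L\Delta B_1)=0$. The first-order term gives $\int_0^T\la Y\Sigma,\Delta\ra ds=0$. So, for a.e. $s$, $Y\Sigma$ is orthogonal to the kernel of $\Delta\mapsto\sk(L\Delta B_1)$. This means that $Y\Sigma=L^\top\Lambda B_1^\top$ with $\Lambda$ skew-symmetric, which gives \eqref{system}.

(ii) Let $(\rho,v)$ be any gradient pair starting from $\nu^\circ$, and put $w=v-Ky$ and $\zeta=p+\Sigma^{-1}y$. Since $\Ent(\rho_0)<\infty$, the process $\zeta$ is square integrable on $[0,T]$. By Lemma \ref{L:null}(ii), $Lw=F-(LK+\Gamma)y$ belongs to $\G(\rho)$. So \eqref{null} and \eqref{diff} give
\begin{equation}\label{diff2}
\tilde J_2(\rho,v)-\tilde J_2(K)=\E\int_0^T\big[\la Nw,w\ra-2\la Lw,\Lambda B_1^\top\zeta\ra\big]ds.
\end{equation}
The relative entropy of $\rho_s$ with respect to the centered Gaussian law with covariance $\Sigma(s)$ is
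\[
\mathcal K(s)=\Ent(\rho_s)+\tfrac12\E\la\Sigma^{-1}y,y\ra+\tfrac12\log\det(2\pi\Sigma)\ge0,
\]
and $\mathcal K(0)=0$. By \eqref{ent}, It\^o's formula and $\E[yp^\top]=-I$, the three terms have the derivatives
\begin{gather*}
-\tr\bar A+\E\big[\la Bw,p\ra-\tfrac12\la ap,p\ra\big],\\
\tfrac12\tr(a\Sigma^{-1})+\E\big[\la Bw,\Sigma^{-1}y\ra-\tfrac12\la a\Sigma^{-1}y,\Sigma^{-1}y\ra\big],\qquad
\tr\bar A+\tfrac12\tr(a\Sigma^{-1}).
\end{gather*}
Since $\tr(a\Sigma^{-1})=-\E\la ap,\Sigma^{-1}y\ra$, their sum is $\E[\la Bw,\zeta\ra-\frac12\la a\zeta,\zeta\ra]$. Adding and subtracting $2\kappa\mathcal K(T)$ in \eqref{diff2}, we get
\[
\tilde J_2(\rho,v)-\tilde J_2(K)=2\kappa\mathcal K(T)+\E\int_0^T\big[\la Nw,w\ra-2\la w,Z\zeta\ra+\kappa\la a\zeta,\zeta\ra\big]ds.
\]
The integrand is nonnegative by \eqref{suff}. Proposition \ref{P:affine} now provides the affine strategy.

(iii) By Proposition \ref{P:affine} and part (i), the infimum in \eqref{reduced} is attained by a feedback $Ky$ coming from a solution of \eqref{system}. Let $y$ be its Gaussian state process, and let $\Phi$ now be the transition matrix of $\bar A$. Put $L^+=(R^{-1};0)$, so that $LL^+=I$.

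{\it Step 1: the second variation.} Let $w(s,y)$ and $\psi(s,y)$ be real, compactly supported and smooth in $y$, with all $y$-derivatives jointly continuous. Assume $Lw=B_1^\top\nabla\psi$. Then $Ky+\epsilon w$ is a gradient feedback, and its state is
\[
y^\epsilon(s)=y(s)+\epsilon\int_0^s\Phi(s,t)B(t)w(t,y(t))\,dt+O(\epsilon^2),
\]
with a deterministic bound on the error. Put $f=w^\top Yy$. For the process $y$ we have $p=-\Sigma^{-1}y$, so \eqref{null} gives $\E\int_0^Tf(s,y(s))ds=0$. By \eqref{diff}, the cost changes by $\epsilon^2\mathcal Q(w)+o(\epsilon^2)$, where
\[
\mathcal Q(w)=\E\int_0^T(w^*Nw)(s,y(s))\,ds-2\re\int_0^T\!\!\int_0^s\E\big[\nabla f(s,y(s))^\top\Phi(s,t)B(t)\overline{w(t,y(t))}\big]dt\,ds.
\]
Hence $\mathcal Q(w)\ge0$. This extends to $w,\psi$ that grow at most exponentially together with their derivatives: use $\chi_k\psi$ and $\chi_kw+\psi L^+B_1^\top\nabla\chi_k$, and let $k\to\infty$. It extends to complex $w,\psi$ because $\mathcal Q(w)=\mathcal Q(\re w)+\mathcal Q(\im w)$.

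{\it Step 2: oscillating perturbations.} Fix a time $s_0$ and vectors $z,w_0$ as in the statement, with $Lw_0=\alpha B_1^\top z$ at $s_0$. Extend $z$ to $[0,T]$ by $\dot z=-\bar A^\top z$, so that $d(z^\top y)=z^\top\sigma dW$. Using $L^+$, extend $w_0$ continuously so that $Lw_0=\alpha B_1^\top z$ on $[0,T]$. Define
\begin{gather*}
\omega=\tfrac12z^*az+i\im(z^\top B\bar w_0),\qquad e_k(s,y)=\exp\big(kz(s)^\top y-k^2\theta(s)\big),\\
\dot\theta=\tfrac12z^\top az+\omega,\qquad\theta(0)=\la\Sigma_0\re z(0),\re z(0)\ra,
\end{gather*}
and abbreviate $e_k(s)=e_k(s,y(s))$. Since $\re\dot\theta=\la a\re z,\re z\ra$, we have $\E|e_k(s)|^2=1$. For $t\le s$, the independent increments of $z^\top y$ and Gaussian integration by parts give
\begin{gather*}
\E\big[e_k(s)\overline{e_k(t)}\big]=e^{-k^2\int_t^s\omega},\\
\E\big[y(s)e_k(s)\overline{e_k(t)}\big]=k\,e^{-k^2\int_t^s\omega}\big[\Sigma(s)z(s)+\Phi(s,t)\Sigma(t)\bar z(t)\big].
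\end{gather*}
For a real continuous function $h(s)$, take $w=hw_0e_k$ and $\psi=\alpha he_k/k$. With $l=Y^\top w_0$ we have $\nabla f=he_k[l+k(l^\top y)z]$. Moreover $l^\top\Sigma z=\alpha z^\top B_1\Lambda B_1^\top z=0$ and $z(s)^\top\Phi(s,t)=z(t)^\top$. So the expectation in the double integral of $\mathcal Q(w)$ equals
\[
h(s)h(t)e^{-k^2\int_t^s\omega}\Big\{l(s)^\top\Phi(s,t)(B\bar w_0)(t)+k^2\big[l(s)^\top\Phi(s,t)(\Sigma\bar z)(t)\big](z^\top B\bar w_0)(t)\Big\}.
\]
We have $\re\omega\ge c>0$. So for continuous $\varphi$ and $s>0$, the integral $k^2\int_0^se^{-k^2\int_t^s\omega}\varphi(s,t)\,dt$ converges boundedly to $\varphi(s,s)/\omega(s)$. Letting $k\to\infty$ yields
\[
\int_0^Th^2\Big\{w_0^*Nw_0-2\re\Big[(Lw_0)^\top\Lambda B_1^\top\bar z\;\frac{z^\top B\bar w_0}{\omega}\Big]\Big\}ds\ge0.
\]
The expression in braces is continuous and $h$ is arbitrary, so it is nonnegative at $s_0$. At that time $z^\top B\bar w_0=\omega$ by hypothesis. This is \eqref{nec}.
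\end{proof}

The two conditions agree when the players act through the same channel and the control weights are isotropic relative to the noise.
\begin{itemize}
\item[\bf(H4)] $m_1=m_2$, $B_2=\beta B_1$ for a constant $\beta$, $B_1^\top a^{-1}B_1=I$, $N=I$ and $L=(I\ \ 0)$.
\end{itemize}
This puts no further restriction on the dimension, the horizon, $A$, or the state and cross weights $Q^i,G^i,S^i$.

\begin{mythm}\label{T:sharp}
Let (H1)--(H4) hold, and let $\nu$ be Gaussian with $\Sigma_0>0$. Some affine strategy is optimal at $\nu$ if and only if \eqref{system} has a solution whose multiplier satisfies, in operator norm,
\begin{equation}\label{threshold}
\max_{0\le s\le T}\|\Lambda(s)\|_{\rm op}\le\frac1{2\sqrt{1+\beta^2}}.
\end{equation}
\end{mythm}

\begin{proof}
Put $\kappa=1/(2(1+\beta^2))$, so that \eqref{threshold} reads $\Lambda^\top\Lambda\le\frac\kappa2I$. By (H4),
\[
Z=\big((\Lambda+\kappa I)B_1^\top;\ \kappa\beta B_1^\top\big),\qquad Z^\top Z=B_1\big(\Lambda^\top\Lambda+\tfrac\kappa2I\big)B_1^\top.
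\]
Since $a^{-1/2}B_1$ is an isometry, $B_1B_1^\top\le a$. Thus \eqref{threshold} implies \eqref{suff}.

Conversely, take the solution given by Theorem \ref{T:gauss}(iii). Fix $s$, and let $\Lambda e=i\lambda e$ with $\lambda$ real and $|e|=1$. Put $z=a^{-1}B_1e$ and $w_0=((\kappa+i\lambda)e;\ \kappa\beta e)$. Then
\[
B_1^\top z=e,\qquad z^*az=1,\qquad Lw_0=(\kappa+i\lambda)e,\qquad z^*Bw_0=\tfrac12+i\lambda.
\]
So \eqref{nec} applies and gives $\frac\kappa2+\lambda^2\ge2\lambda^2$. Since $\Lambda$ is normal, this is \eqref{threshold}.
\end{proof}

\begin{Example}
In $\R^2$, let $\mathsf J$ be the rotation by a right angle, and consider
\begin{gather*}
dx=(u_1+u_2)\,ds+dW,\qquad x(0)\text{ Gaussian with covariance }\varsigma_0I,\quad\varsigma_0>0,\\
J_1=\E\int_0^T\big(|x|^2+|u_1-\mathsf Jx|^2\big)ds,\qquad
J_2=\E\Big[|x(T)|^2+\int_0^T\big(|x|^2+|u_1|^2+|u_2|^2\big)ds\Big].
\end{gather*}
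Then (H1)--(H4) hold with $\beta=1$ and $\Gamma=-\mathsf J$; for (H3) see Remark \ref{R:H3}. A solution of \eqref{system} is
\[
P=I,\qquad\Sigma=\varsigma I,\qquad\Lambda=-\varsigma\mathsf J,\qquad K=(\mathsf J-I;\ -I),\qquad\varsigma(s)=\tfrac14+\big(\varsigma_0-\tfrac14\big)e^{-4s}.
\]
By \eqref{sylv}, every solution has $\Lambda(0)=-\varsigma_0\mathsf J$. Hence, for every $T$, an affine strategy is optimal if and only if
\[
\varsigma_0\le\frac1{2\sqrt2}.
\]
Above this variance an equilibrium still exists, but no equilibrium outcome is linear, although all the data are linear, quadratic and Gaussian.
\end{Example}

\section{Concluding Remarks}

Under (H1)--(H3), a leader who observes the current state and the past laws can dictate the gradient part of the follower's marginal cost, while the divergence-free part must vanish (Theorem \ref{T:follower}). This reduces the closed-loop game to one control problem, which always has a solution (Theorem \ref{T:exist}). The matrix function $\Xi$ decides whether the constraint costs her anything, and the cost is bounded uniformly in the initial law (Theorem \ref{T:loss}). For nondegenerate Gaussian initial laws, Theorems \ref{T:gauss} and \ref{T:sharp} give conditions for affine strategies to suffice, and these are exact under (H4).

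Three questions are left open. Without (H4), we do not know whether \eqref{nec} is also sufficient. Above the threshold, we have neither a formula for the equilibrium nor a uniqueness result. Finally, our proofs rely on nondegenerate additive noise and convex costs, so they do not cover the state- and control-dependent diffusion or the indefinite weights allowed in \cite{LS}.

\end{document}
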